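# Exact Estimation Error of Convex and Non-Convex Approaches to Class-Conditional Noisy Labels under General Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $s$-sparse logistic regression with $p$ features and $n$ labels that are flipped with known class-conditional probabilities. Song, Dai, Raskutti and Barber (2020) showed that the non-convex likelihood and a convex surrogate, each with an $\ell_1$ penalty, have error $O(\sqrt{s\log p/n})$. We replace this bound by an asymptotic equality, valid for every non-degenerate sub-gaussian design. If $s\log^{10}(ep/s)=o(n)$, then on the minimax scale the whole error curve, as a function of the tuning parameter, is that of a Lasso problem with Gaussian noise. For $s=o(p)$ we derive a formula for the best attainable error, and show that this error is approached as soon as $s\log(ep/s)=o(n)$. We also identify the local minimax risk to first order. As an application, we settle the open question of those authors by proving that the convex estimator asymptotically beats the likelihood in their sparse simulation design, however the likelihood is tuned. Under non-Gaussian designs its advantage can be arbitrarily large.

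## 1. Introduction

Recorded labels in classification are often wrong, because of annotation mistakes, imperfect tests or deliberate randomization. In Positive-Unlabeled (PU) learning the mistakes are one-sided, since only some of the positive examples are marked as such.

Song, Dai, Raskutti and Barber (2020), henceforth SDRB, compared two ways to fit a logistic model to such data. One uses the likelihood, which is non-convex, and the other uses an unbiased convex surrogate. In fixed dimension the likelihood is more efficient. Their main high-dimensional result, the error bound in their Section 5.1, gives both penalized estimators the rate $\sqrt{s\log p/n}$ with unspecified constants, and so cannot rank them. In their sparse simulations the surrogate was the more accurate of the two, and they left a justification as an open question.

This article determines the errors themselves. Our assumptions on the design are weaker than theirs, and allow dependent, discrete and non-centered features.

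### 1.1 Related Work

Unbiased surrogates for label noise were studied by Natarajan et al. (2013), and the penalized PU likelihood by Song and Raskutti (2020). Loh and Wainwright (2015) bounded the error of stationary points of non-convex problems. Mei et al. (2018) proved uniqueness of the local minimum for losses with bounded gradients, when $n\gtrsim s\log p$ and the penalty is large enough. Chardon et al. (2024), Matsumoto and Mazumdar (2025) and Chen and Mazumdar (2026) track the effect of the signal strength in binary regression. These are all results about orders of magnitude.

The closest work is by Bellec and Kuchibhotla (2019), who extend an idea of Javanmard and Montanari (2018). They approximate a convex penalized estimator by the quadratic problem (5) below, for sufficiently large tuning parameters. Their exact risk identity is for the linear model with isotropic Gaussian design. For the prediction error of least squares, Bellec (2018) identified a critical tuning level, and both he and van de Geer (2018) showed that bias can dominate. Y. Guo et al. (2024) found the minimax constant in linear regression with isotropic Gaussian design.

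Exact asymptotics are also available when $p$ is proportional to $n$ (Montanari and Saeed, 2022, 2026; Zhang et al., 2026). We know of no earlier exact error formula in the sparse regime that covers general designs, non-convex losses and all tuning parameters.

We borrow two further tools. The first is Lindeberg's method applied to a soft maximum (Chatterjee, 2005; Chernozhukov et al., 2013; Montanari and Saeed, 2022). The second is the comparison of channels through mutual information (D. Guo et al., 2005; Krzakala et al., 2016).

### 1.2 Our Contributions

- Error bounds with $\log(ep/s)$ in place of $\log p$, together with uniqueness and a first-order expansion, without boundedness of the features (Theorem 1).
- The exact error of both approaches under a general design, uniformly over all tuning parameters (Theorem 2). This is our main result.
- A formula for the optimally tuned error when $s=o(p)$ (Theorem 3), and a dimension-free efficiency bound for all estimators (Theorem 4).
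- A proof that either approach can beat the other by an arbitrary factor (Corollary 5), and an answer to the question of SDRB (Corollary 6).

Sections 2 and 3 describe the model and the estimators. Section 4 states the theorems, Section 5 compares the approaches, and Section 6 concludes. Proofs are in the appendices.

## 2. Problem Setup

We observe $n$ independent copies of $(x,z)\in\mathbb R^p\times\{0,1\}$. A latent binary label equals one with probability $\mu(x^\top\beta_0)$, where $\mu(t)=1/(1+e^{-t})$. To produce $z$, a zero is flipped with probability $\rho_0$ and a one with probability $\rho_1$, independently of $x$. The rates are known, and $\bar\rho:=1-\rho_0-\rho_1>0$. Let $S$ be the support of $\beta_0$, and let $s=|S|\ge1$. Throughout we assume the following.

**A1.** *$\mathbb E\exp\{(u^\top x)^2/K_X^2\}\le2$ for all unit vectors $u$, and $\lambda_{\min}(\mathbb E xx^\top)\ge C_\lambda>0$.*

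**A2.** *$\|\beta_0\|_2\le C_b$.*

SDRB assume in addition that $\|x\|_\infty$ and $|x^\top\beta_0|$ are bounded.

## 3. Convex and Non-Convex Approaches

### 3.1 The Two Losses

Given $x$, the corrected label $T(z)=(z-\rho_0)/\bar\rho$ has mean $\mu(t)$ and variance $\mu'(t)\omega(t)$ at $t=x^\top\beta_0$, where
$$\omega(t)=1+\nu_0(1+e^{-t})+\nu_1(1+e^{t}),\qquad \nu_j=\rho_j(1-\rho_j)/\bar\rho^2. \tag{1}$$
Both approaches use a loss $L_n(\beta)=n^{-1}\sum_i\ell(x_i^\top\beta,z_i)$ whose derivative in the first argument is
$$\ell'(t,z)=w(t)\{\mu(t)-T(z)\}. \tag{2}$$
The negative log-likelihood has $w=1/\omega$, and the convex surrogate has $w=1$.

The objective is $L_n(\beta)+\lambda\|\beta\|_1$ with $\lambda>0$. As in SDRB, the feasible set is $\mathbb R^p$ for the surrogate. For the likelihood it is the Euclidean ball $\mathbb B_2(r)$, with a fixed $r>C_b$. A feasible $\hat\beta$ is *stationary* if
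$$\langle\nabla L_n(\hat\beta),\hat\beta-\beta\rangle\le\lambda(\|\beta\|_1-\|\hat\beta\|_1)\quad\text{for all feasible }\beta. \tag{3}$$
At an interior point this means $-\nabla L_n(\hat\beta)\in\lambda\,\partial\|\hat\beta\|_1$.

### 3.2 A Quadratic Comparison Problem

For either loss, put $\xi=\nabla L_n(\beta_0)$ and
$$H=\mathbb E[(w\mu')(x^\top\beta_0)\,xx^\top],\qquad J=\mathbb E[(w^2\mu'\omega)(x^\top\beta_0)\,xx^\top]. \tag{4}$$
Then $H$ is the expected Hessian at $\beta_0$, and $\xi$ is centered with covariance $J/n$. For the likelihood, $H=J=:\mathcal I$ is the Fisher information. For $y\in\mathbb R^p$ define
$$\eta_\lambda(y)=\arg\min_{\beta\in\mathbb R^p}\Big\{\langle y,\beta\rangle+\tfrac12(\beta-\beta_0)^\top H(\beta-\beta_0)+\lambda\|\beta\|_1\Big\}. \tag{5}$$
With $\zeta\sim N(0,J/n)$, the risk and the noiseless bias of this problem are
$$\mathcal R(\lambda)=\big(\mathbb E\|\eta_\lambda(\zeta)-\beta_0\|_2^2\big)^{1/2},\qquad \mathcal B(\lambda)=\|\eta_\lambda(0)-\beta_0\|_2 .$$

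### 3.3 Notation

We write
$$\Lambda=\log(ep/s),\qquad \delta=\sqrt{s\Lambda/n}.$$
The design matrix is $X$, and $\mathcal S_t$ denotes coordinatewise soft thresholding at level $t$. Positive constants $c,C$ may change from line to line. They depend only on $(K_X,C_\lambda,C_b,r,\rho_0,\rho_1)$ and on the fixed numbers $\epsilon,M$ where these appear. In limits these quantities stay fixed, while $p$, $s$, $\beta_0$ and the law of $x$ may vary with $n$. We abbreviate "with probability tending to one" as w.h.p.

## 4. Estimation in the High-Dimensional Regime

Theorems 1–3 hold for each of the two losses.

### 4.1 $\ell_1$ and $\ell_2$ Consistency

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and let $n\ge Cs\Lambda$. With probability at least $1-Ce^{-s\Lambda}$, the following hold for every $\lambda>0$ such that*
$$\|\mathcal S_{(1-\epsilon)\lambda}(\xi)\|_2\le\sqrt s\,\lambda\le c. \tag{6}$$

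1. *Exactly one stationary point $\hat\beta_\lambda$ has at most $cn/\log(e+p/n)$ non-zero entries. It satisfies*
$$\|\hat\beta_\lambda\|_0\le Cs,\qquad\|\hat\beta_\lambda-\beta_0\|_2\le C\sqrt s\lambda,\qquad\|\hat\beta_\lambda-\beta_0\|_1\le Cs\lambda.$$
2. *There is no other stationary point if the loss is the surrogate, or if $\lambda\ge C\sqrt{\log(e+p/n)/n}$.*
3. *$\|\hat\beta_\lambda-\eta_\lambda(\xi)\|_2\le C(\delta+\sqrt s\lambda)\sqrt s\lambda$.*

By Lemma 8(b) below, a large multiple of $\sqrt{\Lambda/n}$ satisfies (6) with the stated probability. It also satisfies the condition in part 2. The stationary point is then unique, is the global minimizer, and has error $O(\delta)$. The remainder in part 3 is $O(\delta^2)$. The corresponding bound of Bellec and Kuchibhotla (2019) for the logistic loss has an additional factor $1+\delta^3\sqrt n$.

### 4.2 The Exact Error at Every Tuning Parameter

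To rank the estimators we must also treat small $\lambda$, where there may be many stationary points. We give the method its best one:
$$\operatorname{err}(\lambda)=\inf\{\|\hat\beta-\beta_0\|_2:\ \hat\beta\text{ is stationary at }\lambda,\ \|\hat\beta\|_0\le2n\}.$$

**Theorem 2.** *Suppose $p\to\infty$ and $s\log^{10}(ep/s)=o(n)$. For every fixed $M>0$,*
$$\sup_{\lambda>0}\Big|\min\{\operatorname{err}(\lambda),M\delta\}-\min\{\mathcal R(\lambda),M\delta\}\Big|=o_p(\delta). \tag{7}$$

Thus the design matters only through $H$ and $J$, as it does in fixed dimension. No incoherence or minimum signal condition is needed, and $s/p$ is arbitrary. The uniformity in $\lambda$ covers every data-driven tuning rule.

The restriction $\|\hat\beta\|_0\le2n$ can be dropped if $x_{S^c}$ has a density. Indeed, an interior stationary point violating it would give $n+1$ columns of $X_{S^c}$ whose inner products with a common vector are all $\pm1$, an event of probability zero. Boundary points are at distance at least $r-C_b$ from $\beta_0$.

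### 4.3 Optimal Tuning in the Sparse Regime

For $s<p$, define $\lambda_*>0$ by
$$\sum_{j=1}^p\exp\Big(-\frac{n\lambda_*^2}{2J_{jj}}\Big)=s. \tag{8}$$

**Theorem 3.** *Suppose $s=o(p)$ and $s\Lambda=o(n)$.*

1. *Fix $\epsilon>0$ and let $\lambda=(1+\epsilon)\lambda_*$. Then Theorem 1 applies w.h.p. (with a smaller $\epsilon$), and*
$$\|\hat\beta_\lambda-\eta_\lambda(0)\|_2=O_p(\sqrt{s/n}+\delta^2).$$
*In particular $\|\hat\beta_\lambda-\beta_0\|_2=\mathcal B(\lambda)+o_p(\delta)$, where $\mathcal B(\lambda)\le\sqrt s\lambda/\lambda_{\min}(H)$.*
2. *If also $s\Lambda^{10}=o(n)$, then*
$$\inf_{\lambda>0}\operatorname{err}(\lambda)=\inf_{\lambda\ge\lambda_*}\mathcal B(\lambda)+o_p(\delta).$$
3. *If moreover $\min_{j\in S}|\beta_{0j}|/\delta\to\infty$, then*
$$\inf_{\lambda>0}\operatorname{err}(\lambda)=(1+o_p(1))\,\lambda_*\|H^{-1}g_*\|_2,\qquad g_*=\arg\min_{g\in\partial\|\beta_0\|_1}g^\top H^{-1}g. \tag{9}$$

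The constant $1/\lambda_{\min}(H)$ in part 1 is attained, for example when $s=1$ and $H$ is diagonal with its smallest entry on $S$.

In (9), the variance of the score enters only through the diagonal of $J$, while the curvature acts on the shrinkage direction $g_*$. These two quantities do not combine into the sandwich $H^{-1}JH^{-1}$. This is why the classical optimality of the likelihood does not carry over.

### 4.4 An Efficiency Bound

For $\Theta\subset\mathbb R^p$, let $\mathfrak M_n(\Theta)$ be the minimax risk under squared $\ell_2$ loss in the noisy label model, with the law of $x$ held fixed. Let $\mathfrak M^G_n(\Theta)$ be the minimax risk from one observation of $N(\beta,(n\mathcal I)^{-1})$.

**Theorem 4.** *Let $\Theta$ be compact, star-shaped about $\beta_0$, and within distance $\varrho$ of $\beta_0$, where $n^{-1/2}\le\varrho\le c$. Then*
$$|\mathfrak M_n(\Theta)-\mathfrak M^G_n(\Theta)|\le C\varrho^{7/3}.$$

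For $s$-sparse perturbations of $\beta_0$ with length at most $M\delta$, the difference is $o(\delta^2)$ whenever $s\Lambda=o(n)$. The Fisher information therefore still determines the best possible constant. Any advantage of the surrogate comes from its interaction with the penalty.

## 5. Comparison of Estimation Errors

Let $E_{\rm lik}$ and $E_{\rm sur}$ denote $\inf_\lambda\operatorname{err}(\lambda)$ for the two losses. In the examples below $x_{S^c}$ has a density, so these infima account for all stationary points. By Theorem 3, the convex estimator with the deterministic tuning $(1+\epsilon)\lambda_*$ has error $(1+\epsilon+o_p(1))E_{\rm sur}$ in these examples.

**Corollary 5.** *Let $\rho_0+\rho_1>0$ and $L>1$. There is a sequence of models satisfying A1 and A2, with $p=n$, in which $E_{\rm lik}\ge L\,E_{\rm sur}$ w.h.p. There is another in which $E_{\rm sur}\ge L\,E_{\rm lik}$ w.h.p.*

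This includes PU learning, where $\rho_0=0$. We next treat the setting in which SDRB observed the reversal.

**Corollary 6.** *Assume the conditions of Theorem 3, part 3. Let $x\sim N(0,\Sigma)$, where $\Sigma$ has constant diagonal. Let $B^2=\beta_0^\top\Sigma\beta_0\in(0,5]$ be fixed, and let $\rho_0,\rho_1>0$ satisfy $1/2\le\rho_0/\rho_1\le2$. Then $g_*$ is the same for both losses. If*
$$\|\Sigma^{-1}g_*-\bar\beta\|_2\le\|\bar\beta\|_2,\qquad\text{where }\bar\beta=\|\beta_0\|_1\beta_0/B^2, \tag{10}$$
*then $E_{\rm lik}\ge(1+c_0)E_{\rm sur}$ w.h.p., for a constant $c_0=c_0(B,\rho_0,\rho_1)>0$.*

For $\Sigma=I$, condition (10) reads $\|\beta_0\|_1^2\ge s\|\beta_0\|_2^2/2$.

The high-dimensional simulation in Section 6.4 of SDRB has $p=n$, $\Sigma_{ij}\propto0.2^{|i-j|}$ and $B^2=5$. Its signal consists of five ones, five minus ones and then zeros. Its noise rates are $(0.1,0.05)$ and $(0.2,0.1)$. We verify (10) for this design in Appendix B.2, so Corollary 6 applies at both noise levels as $n\to\infty$.

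## 6. Conclusion

We determined the first-order error of the penalized likelihood and of the convex surrogate under general sub-gaussian designs. In sparse problems the optimally tuned error is a deterministic shrinkage bias, and the surrogate can have less of it.

The exponent 10 in Theorem 2 comes from our proof, and we do not claim that it is necessary. Our results also keep the signal strength bounded and take the noise rates as known.

## Appendix A. Proofs for Results in Section 4

### A.1 Preliminary Lemmas

For an integer $k\ge1$, put $\|u\|_{[k]}=\max\{\|u\|_2,\|u\|_1/\sqrt k\}$. Let $\|u\|_{(k)}$ be the Euclidean norm of the $k$ largest entries of $u$ in absolute value. Set $\delta_k^2=k\log(ep/k)/n$ for $k\le p$, and $\delta_k^2=p/n$ for $k>p$. Then $\delta_k$ is non-decreasing, and $\delta_k^2\le k\Lambda/n$ for $k\ge s$.

The unit ball of $\|\cdot\|_{[k]}$ lies in twice the convex hull of the $k$-sparse unit vectors (Plan and Vershynin, 2013, Lemma 3.1). Taking a $1/2$-net on each support, we see that it lies in $4\operatorname{conv}\mathcal N_k$. Here $\mathcal N_k$ is a set of at most $\exp(3n\delta_k^2)$ vectors of length at most one.

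**Lemma 7.** *The functions $\ell',\ell'',\ell'''$ and $t\ell''(t,z)$ are bounded. There is a constant $\alpha>0$ such that the eigenvalues of $H$ and $J$ lie in $[\alpha,1/\alpha]$, and*
$$\langle\mathbb E\nabla L_n(\beta),\beta-\beta_0\rangle\ge\alpha\|\beta-\beta_0\|_2^2\quad\text{for }\beta\in\mathbb B_2(r).$$

*Proof.* Since $\omega\ge1$ and $|\omega'|,|\omega''|\le\omega$, the function $1/\omega$ and its first two derivatives are bounded. Also
$$|(1/\omega)'(t)|\le\frac{\nu_0e^{-t}}{(1+\nu_0e^{-t})^2}+\frac{\nu_1e^{t}}{(1+\nu_1e^{t})^2}\le Ce^{-|t|}.$$
This gives the first claim and the upper bounds on $H$ and $J$.

For the lower bounds we use the truncation argument of SDRB. By A1 and Cauchy–Schwarz, there is a constant $t_1$ such that, for all unit $u$ and $\beta\in\mathbb B_2(r)$,
$$\mathbb E\big[(u^\top x)^2\,\mathbf 1\{|x^\top\beta|\vee|x^\top\beta_0|\le t_1\}\big]\ge C_\lambda/2.$$
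The functions $w,\mu',\omega$ are bounded away from zero on $[-t_1,t_1]$. Apply this to (4) and to
$$\langle\mathbb E\nabla L_n(\beta),\beta-\beta_0\rangle=\mathbb E\big[w(x^\top\beta)\{\mu(x^\top\beta)-\mu(x^\top\beta_0)\}\,x^\top(\beta-\beta_0)\big],$$
whose integrand is non-negative. ∎

**Lemma 8.** *Let $\kappa\ge\delta_k$, and in (b) and (c) assume $\kappa\le1$. Statements (a) and (b) hold with probability at least $1-Ce^{-n\kappa^2}$. Statement (c) holds with probability at least $1-C\log(e/\kappa)e^{-n\kappa^2}$.*

*(a) $\|Xu\|_2\le C\sqrt n(1+\kappa)\|u\|_{[k]}$ for all $u$.*

*(b) $\|\xi\|_{(k)}\le C\kappa$, and for all $u,u',\Delta$,*
$$|u^\top\{\nabla^2L_n(\beta_0+\Delta)-H\}u'|\le C(\kappa+\|\Delta\|_{[k]})\|u\|_{[k]}\|u'\|_{[k]}.$$

*(c) $\langle\nabla L_n(\beta_0+\Delta),\Delta\rangle\ge\alpha\|\Delta\|_2^2-C\kappa\|\Delta\|_{[k]}$ whenever $\beta_0+\Delta\in\mathbb B_2(r)$.*

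*Proof.* Write $N=n\kappa^2\ge1$. For $u\in\mathcal N_k$ and a set $I$ of $m$ indices, A1 gives
$$\mathbb P\Big\{\sum_{i\in I}(x_i^\top u)^2>K_X^2t\Big\}\le2^me^{-t}.$$
Take $t=4N+3m\log(en/m)$ and a union bound over $u,I,m$. By convexity, with probability at least $1-e^{-N}$,
$$\max_{|I|=m}\sum_{i\in I}(x_i^\top u)^2\le C\{N+m\log(en/m)\}\|u\|_{[k]}^2\quad\text{for all }u\text{ and }1\le m\le n. \tag{11}$$
The case $m=n$ is (a).

The sub-gaussian tail bound on $\mathcal N_k$ gives the bound on $\xi$. Bernstein's inequality on $\mathcal N_k\times\mathcal N_k$ gives the Hessian bound at $\Delta=0$.

Now let $\Delta=\|\Delta\|_{[k]}u''$, where $u,u',u''$ have unit $[k]$-norm. Let $V_1\ge\dots\ge V_n$ be the numbers $|x_i^\top u|\vee|x_i^\top u'|\vee|x_i^\top u''|$ in decreasing order, and let $m=\lceil N\rceil$. Since $\ell''$ is bounded and Lipschitz,
$$|u^\top\{\nabla^2L_n(\beta_0+\Delta)-\nabla^2L_n(\beta_0)\}u'|\le\frac Cn\sum_{i\le m}V_i^2+\frac{C\|\Delta\|_{[k]}}n\sum_{i>m}V_i^3.$$
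By (11), the first term is at most $C\kappa^2\log(e/\kappa^2)\le C\kappa$. For $i>m$, (11) gives $V_i^2\le C\log(en/i)$, so the second term is at most $C\|\Delta\|_{[k]}$. This proves (b).

If $\|\Delta\|_{[k]}\le\kappa$, then (c) follows from (b). For larger $\Delta$, put $t_i=x_i^\top\beta_0$ and $\varphi_i(y)=y\,\ell'(t_i+y,z_i)$. By Lemma 7, $\varphi_i$ is Lipschitz with constant $L_i=C(1+|t_i|)$, and it vanishes at zero. Let
$$Z_R=\sup_{\|\Delta\|_{[k]}\le R}\Big|\sum_i\{\varphi_i(x_i^\top\Delta)-\mathbb E\varphi_i(x_i^\top\Delta)\}\Big|.$$
Symmetrize with independent signs $\varepsilon_i$ and apply the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). Each step costs a factor two inside an increasing convex function. For $0<\vartheta\le c$ we obtain
$$\mathbb Ee^{\vartheta Z_R/R}\le\sum_{u\in\mathcal N_k}\mathbb E\exp\Big(16\vartheta\Big|\sum_i\varepsilon_iL_ix_i^\top u\Big|\Big)\le2e^{3N+Cn\vartheta^2},$$
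because the summands are centered and sub-exponential. The choice $\vartheta=c\kappa$ gives $\mathbb P(Z_R>Cn\kappa R)\le2e^{-2N}$.

Apply this at the radii $R=2^j\kappa$ up to $4r\max\{1,\sqrt{p/k}\}$. There are at most $CN\log(e/\kappa)$ of them. A union bound and Lemma 7 give (c). ∎

Write $q(\beta)=\nabla L_n(\beta)-\xi$. When (a) holds with $\kappa\le1$, boundedness of $\ell''$ and Cauchy–Schwarz give
$$\|q(\beta)\|_{(k)}\le Cn^{-1/2}\|X(\beta-\beta_0)\|_2\le C\|\beta-\beta_0\|_{[k]}. \tag{12}$$

For $G\in\mathbb R^p$ and $\theta>0$, define
$$A_\lambda(G,\theta)=S\cup\{j:|G_j|>\lambda-\theta\}.$$
If $-G\in\lambda\partial\|\beta\|_1$, then $A=A_\lambda(G,\theta)$ contains the support of $\beta$. Checking each coordinate shows that, for all $\beta'$,
$$\langle G,\beta'-\beta\rangle+\lambda(\|\beta'\|_1-\|\beta\|_1)\ge\theta\|(\beta'-\beta)_{A^c}\|_1. \tag{13}$$

**Lemma 9.** *Suppose Lemma 8(b) holds, $R>0$ and $\kappa+R\le c$. Put $\theta=R/\sqrt k$, $\eta=\eta_\lambda(\xi)$ and $G=\xi+H(\eta-\beta_0)$.*

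*(a) If $\hat\beta$ is stationary, $\|\hat\beta-\beta_0\|_2\le R$ and $|A_\lambda(\nabla L_n(\hat\beta),\theta)|\le k$, then $\|\hat\beta-\eta\|_{[k]}\le C(\kappa+R)R$.*

*(b) If $\|\eta-\beta_0\|_2\le R$ and $|A_\lambda(G,\theta)|\le k$, then some stationary point satisfies $\|\hat\beta-\eta\|_{[k]}\le C(\kappa+R)R<R$.*

*Proof.* In case (b), let $\hat\beta$ minimize the penalized loss over $\{\beta:\|\beta-\eta\|_{[k]}\le R\}$. This set is interior to the feasible set. In both cases $\|\hat\beta-\beta_0\|_{[k]}\le2R$. Let $d=\hat\beta-\eta$, and let $A$ be the set in the hypothesis. By optimality, the quantities
$$\langle G,d\rangle+\lambda(\|\hat\beta\|_1-\|\eta\|_1)\qquad\text{and}\qquad-\langle\nabla L_n(\hat\beta),d\rangle+\lambda(\|\eta\|_1-\|\hat\beta\|_1)$$
are non-negative. By (13), one of them is at least $\theta\|d_{A^c}\|_1$. Add them and integrate the Hessian bound to get
$$\alpha\|d\|_2^2+\theta\|d_{A^c}\|_1\le|\langle q(\hat\beta)-H(\hat\beta-\beta_0),d\rangle|\le C(\kappa+R)R\,\|d\|_{[k]}.$$
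We have $R\|d\|_{[k]}\le R\|d\|_2+\theta\|d_{A^c}\|_1$, and we may assume $C(\kappa+R)\le1/2$. Hence
$$\alpha\|d\|_2^2+\tfrac12\theta\|d_{A^c}\|_1\le C(\kappa+R)R\,\|d\|_2.$$
This gives $\|d\|_2\le C(\kappa+R)R/\alpha$ and $\|d_{A^c}\|_1\le\sqrt k\|d\|_2$, which proves the bound. In case (b) the bound is less than $R$ for small $c$, so the added constraint is inactive and $\hat\beta$ is stationary. ∎

### A.2 Proof of Theorem 1

For any $\beta=\beta_0+\Delta$ we have $\|\beta_0\|_1-\|\beta\|_1\le2\sqrt s\|\Delta\|_2-\|\Delta\|_1$. With (6) this gives
$$-\langle\xi,\Delta\rangle+\lambda(\|\beta_0\|_1-\|\beta\|_1)\le3\sqrt s\lambda\|\Delta\|_2-\epsilon\lambda\|\Delta\|_1. \tag{14}$$
Put $R=6\sqrt s\lambda/\alpha$. The optimality condition for $\eta=\eta_\lambda(\xi)$ and (14) give $\|\eta-\beta_0\|_2\le R$.

Let $k$ be a large constant multiple of $s$. We work on the event of Lemma 8(a,b) with $\kappa=\delta_k$, and set $\mathcal U=\{\beta:\|\beta-\beta_0\|_{[k]}\le3R\}$.

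*Sparsity.* Let $q$ be either $H(\eta-\beta_0)$ or $q(\beta)$ with $\beta\in\mathcal U$. By (12), $\|q\|_{(k)}\le CR$, with $C$ independent of $k$. If $k/s$ is large enough, then at most $Cs$ entries of $q$ exceed $\epsilon\lambda/4$ in absolute value, and $R/\sqrt k\le\epsilon\lambda/4$. By (6), at most $4s/\epsilon^2$ entries of $\xi$ exceed $(1-\epsilon/2)\lambda$ in absolute value. Thus
$$|A_\lambda(\xi+q,R/\sqrt k)|\le Cs\le k/2 .$$

*Existence and local uniqueness.* Lemma 9(b) gives a stationary point $\hat\beta_\lambda$ in the interior of $\mathcal U$. It satisfies part 3 and the bounds in part 1.

Two stationary points $\beta,\beta'\in\mathcal U$ differ by a $k$-sparse vector. Lemma 8(b) therefore gives
$$\langle\nabla L_n(\beta)-\nabla L_n(\beta'),\beta-\beta'\rangle\ge\tfrac\alpha2\|\beta-\beta'\|_2^2.$$
By (3) the left side is non-positive, so $\beta=\beta'$. For the surrogate the stationary points form a convex set, so there are none outside $\mathcal U$ either.

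*Localization.* Now let $\kappa$ be a small constant, and let $K$ be the largest integer in $[1,p]$ with $\delta_K\le\kappa$. Apply Lemma 8 with $(K,\kappa)$. By (3) and Lemma 8(c), any stationary point $\beta_0+\Delta\in\mathbb B_2(r)$ satisfies
$$\alpha\|\Delta\|_2^2\le C\kappa\|\Delta\|_{[K]}+\lambda(2\sqrt s\|\Delta\|_2-\|\Delta\|_1). \tag{15}$$

Suppose that $\|\Delta\|_1\le\sqrt K\|\Delta\|_2$. Then (15) gives $\|\Delta\|_2\le C(\kappa+\sqrt s\lambda)$, and Lemma 8(b) yields $\langle q(\beta_0+\Delta),\Delta\rangle\ge\alpha\|\Delta\|_2^2/2$. By (3) and (14),
$$\tfrac\alpha2\|\Delta\|_2^2+\epsilon\lambda\|\Delta\|_1\le3\sqrt s\lambda\|\Delta\|_2.$$
Since we may assume $k\ge9s/\epsilon^2$, the point lies in $\mathcal U$ and equals $\hat\beta_\lambda$.

It remains to check the cone condition $\|\Delta\|_1\le\sqrt K\|\Delta\|_2$. It is automatic if $K=p$. Otherwise $K\ge16s$ by the sample size condition, and maximality gives $K\log(ep/K)\ge\kappa^2n/2$. Using $\log(ey)\le2\sqrt y$, we find $p/K\le C(p/n)^2$, and hence $K\ge cn/\log(e+p/n)$.

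Points with at most $K/2$ non-zero entries satisfy the cone condition. Also $Cs\le cn/\log(e+p/n)$, because $\log(e+p/n)\le2\Lambda$. This proves part 1. If the cone condition fails, the right side of (15) is at most $(C\kappa/\sqrt K-\lambda/2)\|\Delta\|_1$. This is negative under the condition in part 2, a contradiction. ∎

### A.3 Proof of Theorem 2

Take $\zeta$ independent of the data. We first compare optimal values under $\xi$ and $\zeta$.

**Lemma 10.** *Let $\mathcal D\subset\mathbb B_2(R)$ be finite, with $\log|\mathcal D|\le L$ and $1\le L\le n$. For any $F:\mathcal D\to\mathbb R$, let $\phi(y)=\max_{d\in\mathcal D}\{\langle y,d\rangle+F(d)\}$. Then for $y\in\{\xi,\zeta\}$ and $0<t\le1$,*
$$\mathbb P\big\{|\phi(y)-\mathbb E\phi(\zeta)|>CR(L/n)^{2/3}+Rt\big\}\le2e^{-cnt^2}.$$

*Proof.* By scaling, let $R=1$. Both $\xi$ and $\zeta$ are averages of $n$ independent centered sub-gaussian vectors with covariance $J$. Let $Y$ denote a summand of either kind. Put $\tau=(L/n)^{1/3}$ and
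$$f(y)=\frac1{n\tau}\log\sum_{d\in\mathcal D}\exp\big(n\tau\{\langle y,d\rangle+F(d)\}\big).$$
Then $0\le f-\phi\le\tau^2$. Let $\mathsf E_y$ denote the average over $d$ with weights proportional to the terms of this sum. For fixed $y$,
$$f(y+Y/n)-f(y)=\frac{\Psi(\tau)}{n\tau},\qquad\Psi(v)=\log\mathsf E_ye^{v\langle Y,d\rangle}.$$

We have $\mathbb E\Psi'(0)=0$, and $\mathbb E\Psi''(0)$ depends on the law of $Y$ only through $J$. For $0\le v\le1$, $\Psi'''(v)$ is a third central moment under a tilted measure. Jensen's inequality gives
$$|\Psi'''(v)|\le8\,\mathsf E_y\big[|\langle Y,d\rangle|^3e^{|\langle Y,d\rangle|}\big]\;\mathsf E_ye^{|\langle Y,d\rangle|}.$$
The weights do not depend on $Y$, so the right side has expectation at most $C$, whatever the dimension. Exchanging the summands one at a time therefore gives $|\mathbb Ef(\xi)-\mathbb Ef(\zeta)|\le C\tau^2$.

Jensen's inequality also gives $\exp(|\Psi(\tau)|/\tau)\le\mathsf E_ye^{|\langle Y,d\rangle|}$. Hence the change $D_i$ in $f$ caused by deleting the $i$th summand satisfies $\mathbb E[e^{n|D_i|}\mid\text{other summands}]\le C$. The $i$th Doob martingale difference of $f$ is
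$$\mathbb E[D_i\mid Y_1,\dots,Y_i]-\mathbb E[D_i\mid Y_1,\dots,Y_{i-1}],$$
so it is conditionally sub-exponential with scale $C/n$. Bernstein's inequality for martingales completes the proof. ∎

The next lemma shows that few coordinates can be close to active, for any $\lambda$. For the rest of this subsection, $\theta=(n\Lambda)^{-1/2}$.

**Lemma 11.** *There is an integer constant $C_*$ with the following property. Let $k\ge s$, $k/\Lambda\to\infty$ and $k\Lambda^7/n\to0$. Then there is a deterministic $\underline\lambda$ such that w.h.p., for both $y\in\{\xi,\zeta\}$ and all $q$ with $\|q\|_{(k)}\le\theta\sqrt k$,*
$$\|y+q\|_\infty\ge\underline\lambda,\qquad\#\{j:|y_j+q_j|>\underline\lambda-\theta\}\le C_*k.$$

*Proof.* If $p\le C_*k$, take $\underline\lambda=0$. Otherwise let $Z(t)=\#\{j:|\zeta_j|>t\}$.

By the Hermite expansion, even functions of two jointly standard normal variables with correlation $\gamma$ have correlation at most $\gamma^2$. The rows of the correlation matrix of $\zeta$ have bounded Euclidean norm. Therefore $\operatorname{Var}Z(t)\le C\,\mathbb EZ(t)$.

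Choose $t_0$ with $\mathbb EZ(t_0)=4k$, so that $t_0\le C\sqrt{\Lambda/n}$. The hazard rate of $|N(0,1)|$ at $t\ge0$ is at most $1+t$. Thus $\mathbb EZ(t_0-5\theta)\le C_1k$ for an integer constant $C_1$. Put $m=2C_1k$ and $C_*=2C_1+2$, and write $y_1^*\ge y_2^*\ge\cdots$ for the ordered absolute entries of $y$. By Chebyshev's inequality, w.h.p.
$$\zeta^*_{2k}\ge t_0,\qquad\zeta^*_m\le t_0-5\theta.$$

Let $\phi_l(y)=y_1^*+\dots+y_l^*$. This is a maximum over the $l$-sparse vectors with entries in $\{0,\pm1\}$. For $l\in\{k,2k,m,m+k\}$, Lemma 10 gives
$$|\phi_l(\xi)-\phi_l(\zeta)|\le C\sqrt k(k\Lambda/n)^{2/3}+O_p(\sqrt{k/n})=o_p(k\theta).$$
For every $y$ we have $ky^*_{l+k}\le\phi_{l+k}(y)-\phi_l(y)\le ky^*_l$. It follows that w.h.p., for both choices of $y$,
$$y_k^*\ge t_0-\theta,\qquad y^*_{m+k}\le t_0-4\theta.$$
Fewer than $k$ entries of $q$ exceed $\theta$ in absolute value. Both claims now follow with $\underline\lambda=t_0-2\theta$. ∎

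We turn to the theorem. Note that $s\Lambda\to\infty$. Choose $u_n\to\infty$ with $u_n\le\min\{s\Lambda,\log(1/\delta)\}$ and $u_ns\Lambda^{10}/n\to0$. Set
$$k=\lceil u_ns\Lambda^2\rceil,\quad k_1=\lceil u_ns\Lambda^3\rceil,\quad K=C_*k+s+1,\quad K_1=C_*k_1+s+1.$$
Lemma 11 applies to both $k$ and $k_1$, and
$$\theta\sqrt k\ge\sqrt{u_n}\,\delta,\qquad\theta\sqrt{k_1}\ge\sqrt{u_n\Lambda}\,\delta,\qquad\delta_{K_1}\to0.$$
We work on the events of Lemma 11, and on those of Lemma 8(a,b) at the indices $s,K,K_1$. We also use Lemma 8(a) at the index $3n$. All of these hold w.h.p. Write $r_y(\lambda)=\|\eta_\lambda(y)-\beta_0\|_2$.

*Step 1: from stationary points to $\eta_\lambda(\xi)$.* Let $\hat\beta$ be stationary, with $\|\hat\beta\|_0\le2n$ and $\|\hat\beta-\beta_0\|_2\le M\delta$. It is an interior point, so $\|\xi+q(\hat\beta)\|_\infty\le\lambda$.

Lemma 8(a) at the index $3n$ gives $\|X(\hat\beta-\beta_0)\|_2\le C\sqrt{n\Lambda}\,\delta$. By (12), $\|q(\hat\beta)\|_{(k_1)}\le C\sqrt\Lambda\,\delta\le\theta\sqrt{k_1}$. Lemma 11 now shows that $\hat\beta-\beta_0$ is $K_1$-sparse.

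A second use of (12) gives $\|q(\hat\beta)\|_{(k)}\le C\delta\le\theta\sqrt k$. By Lemma 11, $|A_\lambda(\nabla L_n(\hat\beta),\theta)|<K$. Since $M\delta/\sqrt K\le\theta$, Lemma 9(a) applies with $R=M\delta$ and gives
$$\|\hat\beta-\eta_\lambda(\xi)\|_2\le C(\delta_K+\delta)\delta=o(\delta).$$

Conversely, suppose $r_\xi(\lambda)\le M\delta$. Lemma 11 with $q=H(\eta_\lambda(\xi)-\beta_0)$ verifies the hypothesis of Lemma 9(b). We obtain a stationary point within $o(\delta)$ of $\eta_\lambda(\xi)$ in the $[K]$-norm. By (12) and Lemma 11, it has fewer than $K\le2n$ non-zero entries.

Thus (7) holds with $r_\xi$ in place of $\mathcal R$.

*Step 2: comparison of restricted optimal values.* Fix $\gamma\in(0,1/2)$, and split $[0,(M+1)\delta]$ into boundedly many closed intervals $I$ of length at most $\gamma\delta$. Define
$$Q_{y,\lambda}(d)=\langle y,d\rangle+\tfrac12d^\top Hd+\lambda(\|\beta_0+d\|_1-\|\beta_0\|_1),$$
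$$\Phi_y(\lambda,I)=\min\{Q_{y,\lambda}(d):\|d\|_0\le K,\ \|d\|_2\in I\}.$$
We claim that, for any constant $C_2$,
$$\max_I\sup_{\lambda\le C_2\delta}|\Phi_\xi(\lambda,I)-\Phi_\zeta(\lambda,I)|=o_p(\delta^2). \tag{16}$$

On each support, round $d$ to a net of $\mathbb B_2((M+1)\delta)$ with mesh $\delta^2$, in the linear term only. This changes $\Phi_y$ by at most $\delta^2\|y\|_{(K)}=o_p(\delta^2)$, since the bound on $\xi$ in Lemma 8(b) also holds for $\zeta$. Take the infimum of the deterministic terms over each rounding cell. Up to sign, the problem then has the form in Lemma 10, with $L=CK\Lambda\log(e/\delta)$.

The deterministic error in that lemma is at most
$$C\delta(L/n)^{2/3}\le C\delta^2\{u_n\Lambda^2\delta^{1/2}\log(e/\delta)\}^{2/3}=o(\delta^2),$$
because $\Lambda^9\delta^2\to0$ implies $\Lambda^2\le\delta^{-4/9}$ for large $n$.

The function $\Phi_y$ is $C\sqrt K\delta$-Lipschitz in $\lambda$. A grid of $O(K)$ values with spacing $\delta/K$ therefore suffices. Since $K\le C(s\Lambda)^3$, we have $Ke^{-ct^2s\Lambda}\to0$ for each fixed $t>0$. A union bound proves (16).

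*Step 3: comparison of minimizers.* Let $(y,y')$ be $(\xi,\zeta)$ in either order, and suppose $r_y(\lambda)\le M\delta$. W.h.p. both vectors have sup norm at most $C\delta$.

First let $\lambda>C_2\delta$, with $C_2$ large. The optimality conditions force $\eta_\lambda(y)=0$. Then $\|\beta_0\|_2\le M\delta$, so $\|y'-H\beta_0\|_\infty<\lambda$ and $\eta_\lambda(y')=0$ as well.

Now let $\lambda\le C_2\delta$. Lemma 11 for $k$ shows that $\lambda\ge\underline\lambda$ and that $\eta_\lambda(y)-\beta_0$ is $K$-sparse. By strong convexity,
$$\Phi_y(\lambda,I)\ge\min_dQ_{y,\lambda}(d)+\tfrac\alpha2\operatorname{dist}(r_y(\lambda),I)^2,$$
with equality if $I$ contains $r_y(\lambda)$. Let $d'$ minimize $Q_{y',\lambda}$ over the $K$-sparse vectors of length at most $(M+1)\delta$. By (16), w.h.p. and uniformly in $\lambda$,
$$\big|\|d'\|_2-r_y(\lambda)\big|\le2\gamma\delta.$$

In particular, the length constraint is inactive. Hence $|y'_j+(Hd')_j|=\lambda\ge\underline\lambda$ for $j\in\operatorname{supp}(d')\setminus S$. Lemma 11 gives $\|d'\|_0<K$, so $d'$ may be varied in every coordinate direction. It therefore satisfies all the optimality conditions of (5), and $d'=\eta_\lambda(y')-\beta_0$. As $\gamma$ is arbitrary,
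$$\sup_\lambda|\min\{r_\xi(\lambda),M\delta\}-\min\{r_\zeta(\lambda),M\delta\}|=o_p(\delta). \tag{17}$$

*Step 4: the deterministic limit.* The map $y\mapsto\eta_\lambda(y)$ is $\alpha^{-1}$-Lipschitz. The Gaussian Poincaré inequality gives $\mathbb E\{r_\zeta(\lambda)-\mathcal R(\lambda)\}^2\le C/n$ for each $\lambda$.

By continuity in $\lambda$, we can choose a rational $\hat\lambda=\hat\lambda(\xi)$ at which $|\min\{r_\xi,M\delta\}-\min\{\mathcal R,M\delta\}|$ is at least half its supremum. Since $\zeta$ is independent of $\hat\lambda$, we have $r_\zeta(\hat\lambda)=\mathcal R(\hat\lambda)+O_p(n^{-1/2})$, and $n^{-1/2}=o(\delta)$. Together with (17) and Step 1, this proves (7). ∎

### A.4 Proof of Theorem 3

Here $\Lambda\to\infty$ and $\lambda_*\asymp\sqrt{\Lambda/n}$. Write $\bar\eta=\eta_\lambda(0)$ and $H(\bar\eta-\beta_0)=-\lambda\bar g$, where $\bar g\in\partial\|\bar\eta\|_1$. Then
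$$\lambda_{\min}(H)\,\mathcal B(\lambda)^2\le\lambda(\|\beta_0\|_1-\|\bar\eta\|_1)\le\sqrt s\lambda\,\mathcal B(\lambda).$$
This is the stated bound on $\mathcal B$. It also gives $\|\bar g\|_2\le C\mathcal B(\lambda)/\lambda\le C\sqrt s$. By monotonicity of the subdifferential,
$$\|\eta_\lambda(0)-\eta_{\lambda'}(0)\|_2\le\alpha^{-1}\|\bar g\|_2|\lambda-\lambda'|\le C\sqrt s\,|\lambda-\lambda'|. \tag{18}$$

*Part 1.* Let $t=(1+\epsilon/2)\lambda_*$ and $\vartheta=nt/J_{jj}$. Use $(y-t)_+^2\le\vartheta^{-2}e^{\vartheta(y-t)}$, and expand the moment generating function of each summand of $\xi_j$ to third order. Since $t\to0$, for large $n$,
$$\mathbb E(|\xi_j|-t)_+^2\le\frac2{\vartheta^2}\exp\Big(-\frac{nt^2}{2J_{jj}}+Cnt^3\Big)\le\frac Cn\exp\Big(-\frac{n\lambda_*^2}{2J_{jj}}\Big).$$
By (8), $\mathbb E\|\mathcal S_t(\xi)\|_2^2\le Cs/n=o(s\lambda^2)$. So (6) holds w.h.p., with $1-t/\lambda$ in place of $\epsilon$. Theorem 1 gives $\|\hat\beta_\lambda-\eta_\lambda(\xi)\|_2=O_p(\delta^2)$.

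The set $A=A_\lambda(-\lambda\bar g,t)$ is deterministic and has at most $Cs$ elements. Put $d=\eta_\lambda(\xi)-\bar\eta$. Adding (13) to the optimality condition for $\eta_\lambda(\xi)$ gives
$$\alpha\|d\|_2^2+t\|d_{A^c}\|_1\le-\langle\xi,d\rangle\le(\|\xi_A\|_2+\|\mathcal S_t(\xi)\|_2)\|d\|_2+t\|d_{A^c}\|_1.$$
Hence $\|d\|_2=O_p(\sqrt{s/n})$.

*Part 2.* Put $\eta=\eta_\lambda(\zeta)$ and $D(\lambda)^2=\mathbb E\|\mathcal S_\lambda(\zeta)\|_2^2$. The inequality $\|\zeta+H(\eta-\beta_0)\|_\infty\le\lambda$ implies $D\le C\mathcal R$.

Gaussian tail bounds and (8) give $D^2\le Cs/n$ for $\lambda\ge\lambda_*$. For fixed $\epsilon\in(0,1)$, $\lambda\le(1-\epsilon)\lambda_*$ and large $n$, they give $D^2\ge se^{c\Lambda}/n$. So $\mathcal R(\lambda)/\delta\to\infty$ uniformly in the latter range.

Now let $\lambda\ge\lambda_*/2$ and $A=S\cup\{j:|\bar g_j|>\Lambda^{-1/4}\}$. This set contains the support of $\bar\eta$, and
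$$|A|\le s+Cn\Lambda^{-1/2}\mathcal B^2.$$
Let $U$ minimize $\langle\zeta,d\rangle+\frac12d^\top Hd+\lambda\|d\|_1$ over vectors supported on $A^c$. Then $\|U\|_2\le\|\mathcal S_\lambda(\zeta)\|_2/\alpha$. Also $U$ is an odd Lipschitz function of $\zeta$, so the Poincaré inequality gives $\mathbb E(HU)_j^2\le C/n$ for every $j$.

At the point $\bar\eta+U$, the objective in (5) with $y=\zeta$ has a subgradient $v$ given by
$$v_A=(\zeta+HU)_A,\qquad v_{A^c}=-\lambda\bar g_{A^c}.$$
For $d=\bar\eta+U-\eta$, strong convexity gives $\alpha\|d\|_2\le\|v_{\operatorname{supp}(d)}\|_2$.

If $j\in\operatorname{supp}(d)\setminus A$, then $U_j\neq0$ or $\eta_j\ne0$. So at least one of $|\zeta_j|$, $|(HU)_j|$ and $|(H(\eta-\beta_0))_j|$ is at least $\lambda/2$. The first event has probability at most $2e^{-c\Lambda}$. The other two occur for at most $C(\|U\|_2^2+\|\eta-\beta_0\|_2^2)/\lambda^2$ indices, each of which has $v_j^2\le\lambda^2\Lambda^{-1/2}$. Consequently
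$$\mathbb E\|d\|_2^2\le C\Big\{\frac{|A|}n+e^{-c\Lambda}\mathcal B^2+\frac{D^2+\mathcal R^2}{\sqrt\Lambda}\Big\}\le\frac{C(\delta^2+\mathcal B^2+\mathcal R^2)}{\sqrt\Lambda}.$$

The vectors $\bar\eta-\beta_0$ and $U$ have disjoint supports. Thus, uniformly in $\lambda\ge\lambda_*/2$,
$$\mathcal R(\lambda)=(1+o(1))\{\mathcal B(\lambda)^2+\mathbb E\|U\|_2^2\}^{1/2}+o(\delta).$$
For $\lambda\ge\lambda_*$ we have $\mathbb E\|U\|_2^2\le Cs/n=o(\delta^2)$. For $(1-\epsilon)\lambda_*\le\lambda\le\lambda_*$, (18) gives $\mathcal B(\lambda)\ge\mathcal B(\lambda_*)-C\epsilon\delta$, with $C$ independent of $\epsilon$. Letting $\epsilon\downarrow0$ yields
$$\inf_{\lambda>0}\mathcal R(\lambda)=\inf_{\lambda\ge\lambda_*}\mathcal B(\lambda)+o(\delta).$$
The right side is $O(\delta)$, so Theorem 2 with a large $M$ proves part 2.

*Part 3.* Suppose $\mathcal B(\lambda)\le\mathcal B(\lambda_*)$. For large $n$, $\bar\eta$ then has the signs of $\beta_0$ on $S$, so $\bar g\in\partial\|\beta_0\|_1$. For any $g\in\partial\|\beta_0\|_1$, monotonicity gives $\langle g-\bar g,\beta_0-\bar\eta\rangle\ge0$, that is, $\langle g-\bar g,H^{-1}\bar g\rangle\ge0$. Hence $\bar g=g_*$ and $\mathcal B(\lambda)=\lambda\|H^{-1}g_*\|_2$.

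The infimum over $\lambda\ge\lambda_*$ is therefore attained at $\lambda_*$. It has order $\delta$, because $\|g_*\|_2\ge\sqrt s$. ∎

### A.5 Proof of Theorem 4

Consider three types of observation $P_\beta$: a noisy-label pair, a draw from $N(\beta,\mathcal I^{-1})$, and an auxiliary draw from $N(\beta,I_p)$. Let $\pi$ be a distribution on $\Theta$ with mean $\beta_\pi$. We claim that, for $\beta\in\Theta$,
$$\mathrm{KL}\Big(P_\beta\,\Big\|\int P_{\beta'}\,d\pi(\beta')\Big)=\tfrac12(\beta-\beta_\pi)^\top W(\beta-\beta_\pi)+O(\varrho^3), \tag{19}$$
where $W=\mathcal I$ for the first two types and $W=I_p$ for the third.

In each case, $dP_{\beta'}/dP_\beta$ equals $1+\langle\psi,\beta'-\beta\rangle$ up to $O(\varrho^2)$ in $L^6(P_\beta)$, where the score $\psi$ is sub-gaussian. Its reciprocal is bounded in $L^2(P_\beta)$. For noisy labels these facts follow from A1 and the boundedness of $\ell'$ and $\ell''$. By Minkowski's and Jensen's inequalities, they also hold for the mixture likelihood ratio $Z$, with $\beta_\pi$ in place of $\beta'$. The divergence equals $\mathbb E[Z-1-\log Z]$, and
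$$|Z-1-\log Z-\tfrac12(Z-1)^2|\le|Z-1|^3(1+1/Z).$$
Finally, $\operatorname{Cov}(\psi)$ is within $C\varrho$ of $W$ in operator norm. This proves (19).

Fix a prior on $\Theta$. Given $m$ noisy-label observations and $l$ auxiliary observations, let $F(m,l)$ be their mutual information with $\beta$. Let $e(m,l)$ and $\tilde e(m,l)$ be the Bayes risks for the quadratic losses with matrices $I_p$ and $\mathcal I$. A superscript $G$ means that the $m$ observations are of the second type instead.

Apply (19) to the posterior. By the chain rule, increasing $m$ by one increases $F$ by $\tilde e/2+O(\varrho^3)$, and increasing $l$ by one increases it by $e/2+O(\varrho^3)$. The same holds with the superscript $G$. Exchanging observations one at a time also gives $|F-F^G|\le Cm\varrho^3$.

Put $\tau=\varrho^{1/3}$, $h=\lceil\tau^2n\rceil$ and $\gamma=Cn\varrho^3/h\le C\varrho^{7/3}$. Bayes risks decrease in $m$ and $l$. Summing $h$ consecutive increments therefore gives, for $m\le2n$,
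$$e(m,h)\le e^G(m,0)+\gamma,\qquad\tilde e(m+h,l)\le\tilde e^G(m,l)+\gamma. \tag{20}$$
The same inequalities hold with the two models interchanged.

An auxiliary observation can be simulated from $C_1=\lceil1/\alpha\rceil$ observations of the second type. Thus
$$e(n,0)\ge e^G(n+C_1h,0)-\gamma. \tag{21}$$

For the other direction, $e(m,0)-e(m,h)$ is the mean squared distance between two posterior means, and likewise for $\tilde e$. By (20),
$$\alpha\{e(m,0)-e(m,h)\}\le\tilde e(m,0)-\tilde e(m,h)\le\tilde e^G(m-h,0)-\tilde e^G(m+h+C_1h,0)+2\gamma.$$
Average over the integers $m\in[(1-\tau)n,n]$. The right side telescopes and $\tilde e^G\le C\varrho^2$, so for some such $m$ it is at most $C\tau\varrho^2$. Using (20) again,
$$e(n,0)\le e(m,0)\le e^G(\lceil(1-\tau)n\rceil,0)+C\varrho^{7/3}. \tag{22}$$

Since $\Theta$ is compact, each minimax risk is the supremum of the corresponding Bayes risks. Since $\Theta$ is star-shaped, rescaling shows that $m\,\mathfrak M^G_m(\Theta)$ is non-decreasing in $m$. Also $\mathfrak M^G_m(\Theta)\le\varrho^2$. Taking suprema over priors in (21) and (22) finishes the proof. ∎

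## Appendix B. Proofs for Results in Section 5

### B.1 Proof of Corollary 5

Let $\beta_0=(1,0,\dots,0)$. Let the first feature be a bounded variable $t$, and let the others be standard normal, independent of each other and of $t$. Then $H$ and $J$ are diagonal, with $H_{11}=\mathbb E[t^2w\mu']$ and $J_{jj}=\mathbb E[w^2\mu'\omega]$ for $j\ge2$. All functions here are evaluated at $t$. Thus $g_*=\beta_0$ and $\lambda_*^2\sim2J_{22}\log p/n$. By (9), in probability,
$$\frac{E_{\rm lik}^2}{E_{\rm sur}^2}\longrightarrow\frac{\mathbb E[\mu'/\omega]}{\mathbb E[\mu'\omega]}\Big(\frac{\mathbb E[t^2\mu']}{\mathbb E[t^2\mu'/\omega]}\Big)^2.$$

Assume $\rho_1>0$; otherwise replace $t$ by $-t$ and $\nu_1$ by $\nu_0$. First take $t$ uniform on $\{0,B\}$. Since $\mu'\omega\le1/(4\bar\rho^2)$, the limit is at least $\bar\rho^2\nu_1^2e^{2B}/(2\omega(0))$, which is unbounded in $B$.

Next take $t=1$ with probability $\pi$, and $t=B$ otherwise. As $B\to\infty$, the limit tends to
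$$\frac{\pi\mu'(1)\omega(1)}{\pi\mu'(1)\omega(1)+(1-\pi)\nu_1},$$
which is arbitrarily small for small $\pi$. In both examples we fix $B$ and $\pi$ before letting $n\to\infty$. ∎

### B.2 Proof of Corollary 6

*Reduction to scalars.* For $t=x^\top\beta_0\sim N(0,B^2)$, put
$$a=\mathbb E[w\mu'],\qquad b=\mathbb E[t^2w\mu']/B^2,\qquad v=\mathbb E[w^2\mu'\omega],\qquad\chi=a/b.$$
Let $h=\Sigma\beta_0/B$. Conditioning on $t$ gives $H=a\Sigma+(b-a)hh^\top$, and therefore
$$H^{-1}=a^{-1}\{\Sigma^{-1}+(\chi-1)\beta_0\beta_0^\top/B^2\}.$$
Since $\beta_0^\top g=\|\beta_0\|_1$ on $\partial\|\beta_0\|_1$, the vector $g_*$ minimizes $g^\top\Sigma^{-1}g$ for both losses.

Similarly, $J-v\Sigma$ is a bounded multiple of $hh^\top$, and $\|h\|_2\le C$. So all but boundedly many $J_{jj}$ lie within any fixed distance of $v\Sigma_{11}$. It follows that $\lambda_*^2\sim2v\Sigma_{11}\log(p/s)/n$. Up to a factor common to both losses, the square of (9) is
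$$\frac v{ab}\cdot\frac{\|(\Sigma^{-1}g_*-\bar\beta)+\chi\bar\beta\|_2^2}{\chi}. \tag{23}$$
Under (10), the second factor is non-decreasing in $\chi\ge1$. We show that $1\le\chi_{\rm sur}\le\chi_{\rm lik}$, and that the first factor is strictly smaller for the surrogate.

*The order of the $\chi$'s.* Let $\mathbb E_0$ and $\mathbb E_2$ be expectations under the densities proportional to $\mu'(t)e^{-t^2/2B^2}$ and $t^2\mu'(t)e^{-t^2/2B^2}$. Set
$$\sigma=\sinh^2(t/2),\qquad\vartheta=\frac{2(\nu_0+\nu_1)}{\omega(0)}\in(0,1),\qquad d=\frac{\nu_1-\nu_0}{\nu_0+\nu_1}.$$
The assumption on the rates gives $1/2\le\nu_0/\nu_1\le2$, so $d^2\le1/9$. By (1), $\omega(t)/\omega(0)=1+\vartheta\sigma+\frac12\vartheta d\sinh t$. The even part $W$ of $\omega(0)/\omega(t)$ therefore satisfies
$$\frac1W=1+(1-d^2)\vartheta\sigma+\frac{d^2(1-\vartheta)\vartheta\sigma}{1+\vartheta\sigma}\ge1+\vartheta\tilde\sigma,\qquad\tilde\sigma=\tfrac89\sigma.$$
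Thus $W$, like $\mu'$, decreases in $|t|$. Hence $\chi_{\rm sur}=B^2/\mathbb E_0t^2\ge1$ and $\chi_{\rm lik}/\chi_{\rm sur}=\mathbb E_0W/\mathbb E_2W\ge1$.

*The first factor.* Let $m=\mathbb E_0\sigma$. The ratio of $v/(ab)$ for the surrogate to that for the likelihood is
$$(1+\vartheta m)\,\mathbb E_2W\le1+\vartheta\,\mathbb E_2\frac{m-\tilde\sigma}{1+\vartheta\tilde\sigma}.$$
The quantity $(m-\tilde\sigma)(1+\vartheta m)/(1+\vartheta\tilde\sigma)$ is non-decreasing in $\vartheta$. So it suffices to show that the last expectation is negative at $\vartheta=1$. Let $f=4\mu'=1/(1+\sigma)$, so that $1+m=1/\mathbb Ef(t)$. The required inequality is
$$\mathbb E_2\frac{9f}{8+f}<\mathbb Ef(t). \tag{24}$$

Define $\tau\in(0,1]$ by $B^2/(1+B^2/2)=10\tau/7$. The function $f(t)e^{t^2/4}$ increases in $|t|$ and equals one at zero. This has two consequences. First,
$$\mathbb Ef(t)\ge\mathbb Ee^{-t^2/4}=(1-5\tau/7)^{1/2}.$$
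Second, under $\mathbb E_2$ the variable $t^2$ stochastically dominates $10\tau/7$ times a chi-squared variable with three degrees of freedom.

The power series of $\cosh$ gives $f(t)\le(1+t^2/12)^{-3}=\mathbb Ee^{-\Gamma t^2/12}$, where $\Gamma$ is Gamma$(3,1)$. Therefore
$$\mathbb E_2f\le\mathbb E\varphi(\tau\Gamma),\qquad\varphi(y)=(1+5y/21)^{-3/2}.$$

We bound $\mathbb E\varphi(\Gamma)$ by Gauss–Radau quadrature. The law with masses $1/10$, $(9+3\sqrt5)/20$ and $(9-3\sqrt5)/20$ at $0$, $5-\sqrt5$ and $5+\sqrt5$ has the same first four moments as $\Gamma$, namely $3,12,60,360$. Since $\varphi^{(5)}<0$, the quartic that interpolates $\varphi$ at $0$ and doubly at $5\pm\sqrt5$ majorizes $\varphi$ on $[0,\infty)$. Thus
$$\mathbb E\varphi(\Gamma)\le0.1+0.786\cdot0.469+0.115\cdot0.223<\tfrac12.$$

Convexity in $\tau$ gives $\mathbb E_2f\le1-\tau/2$. By Jensen's inequality, the left side of (24) is at most $9(2-\tau)/(18-\tau)$. This is less than $(1-5\tau/7)^{1/2}$, because
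$$(18-\tau)^2(7-5\tau)-567(2-\tau)^2=396\tau-380\tau^2-5\tau^3>0\quad\text{on }(0,1].$$
This proves (24), and the corollary follows from (23). ∎

*The simulation design.* Condition (10) is unchanged when $\Sigma$ is rescaled, so let $\Sigma_{ij}=0.2^{|i-j|}$. Let $y$ be supported on $S=\{1,\dots,10\}$, with
$$y_S=\Sigma_{SS}^{-1}\beta_{0,S}=\big(\tfrac56,\tfrac23,\tfrac23,\tfrac23,\tfrac{13}{12},-\tfrac{13}{12},-\tfrac23,-\tfrac23,-\tfrac23,-\tfrac56\big).$$
Then $(\Sigma y)_j=-0.2^{j-10}$ for $j>10$, so $\Sigma y\in\partial\|\beta_0\|_1$. Also $\langle g-\Sigma y,y\rangle=0$ for every $g$ in that set. Hence $\Sigma^{-1}g_*=y$.

Since $\lambda_{\max}(\Sigma)\le3/2$, we have $|\bar\beta_j|\ge2/3$ on $S$. Thus $0\le y_j/\bar\beta_j\le2$ for $j\in S$, which gives (10).
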